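\documentclass{llncs}
\usepackage{amsmath,amssymb}
\begin{document}
\title{On the Distance from an Arbitrary Sequence\\ to a Learnable One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Call a binary sequence learnable if some deterministic forecasting algorithm
is calibrated on it for all computable selection rules, the error being
averaged over all days. As in Dawid's prequential framework, forecasters and
rules have to halt only along the sequence. V'yugin showed that a
probabilistic algorithm can generate non-learnable sequences. We prove that
every binary sequence becomes learnable, by one fixed algorithm, after
changes that affect only $O(\log^* n)$ of its first $n$ bits, and that some
sequences require $\log^* n-O(1)$ changes. The changes are chosen
non-effectively, with knowledge of the whole sequence. For every regular rate
of calibration between $1/\log n$ and $(\log n)/\sqrt n$ we find the
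worst-case number of changes up to a constant factor; for polynomial rates it
is $\Theta(\log\log n)$. If the outcomes are left intact, then
$\Theta(\log\log n)$ short public messages are sufficient, and in the worst
case necessary, for Dawid's stronger criterion, in which arbitrarily sparse
subsequences count. For everywhere defined forecasting algorithms, in
contrast, the changes may have to have positive upper density.
\end{abstract}

\section{Introduction}\label{intro}

Each day a forecaster looks at the past binary outcomes
$\omega_1,\dots,\omega_{i-1}$ and announces a probability $p_i$ that the next
outcome is $1$. The forecasts are {\it calibrated} on a set of days if, on
those days, their average approaches the frequency of ones.
Dawid~\cite{Daw82,Daw85} proposed to require this on every computably
selected set of days. Computable forecasts with this property are
asymptotically unique, so they can be regarded as the empirical probabilities
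of the individual sequence. They need not exist. This paper asks how far a
sequence can be from those for which calibrated forecasts do exist.

We use the following notation. The sets of finite and of infinite binary
sequences are $\Xi$ and $\Omega$, the length of $x\in\Xi$ is $l(x)$, and
$\omega^n=\omega_1\dots\omega_n$. For $\omega,\alpha\in\Omega$ put
$$
d_n(\omega,\alpha)=\#\{i\le n:\omega_i\ne\alpha_i\}.
$$
The symbol $\log$ denotes the binary logarithm, and $\log^* n$ is the number
of times it must be applied to $n$ to obtain a number $\le1$.

By the {\it prequential principle}~\cite{Daw84}, a forecaster is judged only
by the forecasts actually issued. Accordingly, as in~\cite{Vyu08}, our
algorithms may diverge on histories that do not occur. A {\it forecasting
system} is a partial recursive function $f:\Xi\to\mathbb{Q}\cap[0,1]$, and a
{\it selection rule} is a partial recursive function $\delta:\Xi\to\{0,1\}$.
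Such a function is {\it defined on} $\alpha\in\Omega$ if it is defined on all
$\alpha^n$. Put
$$
S_n(f,\delta,\alpha)=\sum_{i=1}^n\delta(\alpha^{i-1})
\bigl(\alpha_i-f(\alpha^{i-1})\bigr).
$$
We say that $f$ {\it learns} $\alpha$ if $f$ is defined on $\alpha$ and
\begin{equation}\label{learn}
\frac1n S_n(f,\delta,\alpha)\to0
\end{equation}
for every selection rule $\delta$ defined on $\alpha$. It learns $\alpha$
{\it at rate} $\varepsilon(n)$ if, for every such rule, the left side
of~(\ref{learn}) is $O(\varepsilon(n))$. A sequence is {\it learnable} if
some forecasting system learns it. {\it Dawid's criterion} is the stronger
requirement that $S_n$ divided by the number of selected days tend to zero
whenever this number tends to infinity.

Forecast-based checking rules are included: if $I$ is the characteristic
function of an interval with rational endpoints, then $\delta(x)I(f(x))$ is
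again a selection rule. Computable real-valued forecasts give the same
learnable sequences, since approximating the $i$th forecast to within
$2^{-i}$ changes $S_n$ by at most one.

Oakes~\cite{Oak85} observed that a forecasting system fails on the sequence
in which $1$ occurs exactly when its forecast is below $1/2$.
Schervish~\cite{Sch85} found uncountably many sequences on which all
everywhere defined computable systems violate Dawid's criterion, and
Belot~\cite{Bel13} proved that such sequences form a comeager set. Foster and
Vohra~\cite{FoV98} obtained calibration on every sequence by randomizing the
forecasts. Sandroni, Smorodinsky and Vohra~\cite{SSV03} did the same for any
countable family of checking rules. However, V'yugin~\cite{Vyu08},
extending~\cite{Vyu98}, showed that this cannot be done effectively for the
family of all computable rules. He constructed a probabilistic algorithm whose
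output, with probability close to one, is not learnable in the sense
of~(\ref{learn}), and even defeats all partial weakly computable randomized
forecasters.

These results show that non-learnable sequences are plentiful. In this paper
we show that each of them is nevertheless extremely close to a learnable one,
and we determine how close.
\begin{itemize}
\item There is one forecasting system $f$ such that for every $\omega$ some
sequence $\alpha$ with $d_n(\omega,\alpha)=O(\log^*n)$ is learned by $f$.
Another system needs $O(\log\log n)$ corrections and learns at rate
$(\log n)/\sqrt n$. Both are cases of Theorem~\ref{upper}, which gives a
bound for every regular rate between $1/\log n$ and $(\log n)/\sqrt n$.
\item In the worst case all these bounds are optimal up to a constant factor
(Theorem~\ref{lower}).
\item The prequential principle is essential. For everywhere defined
forecasting systems, the corrections must have upper density at least $1/50$
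on a comeager set of sequences (Theorem~\ref{total}).
\item Instead of correcting outcomes one can supply side information, which
the forecaster and the rules both see. For every $\omega$, some $O(\log\log n)$
messages of logarithmic length enable one fixed system to satisfy Dawid's
criterion, and even to pass all computable betting tests. This order is also
optimal (Theorem~\ref{messages}).
\end{itemize}
The corrections and the messages depend on future outcomes and on the halting
problem. Thus our theorems concern the existence of calibrated forecasts;
they are not a method of forecasting uncorrected data without help. The
difficulty is that the forecaster receives no private information. A rule sees
the same corrected sequence, can run the forecaster, and can then compute for
longer.

The nearest earlier result on distances is due to Greenberg, Miller, Shen and
Westrick~\cite{GMSW18}. It concerns the fixed forecast $1/2$: a sequence is
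within $o(n)$ changes of a Martin-L\"of random one if and only if its
effective dimension is one. Our proofs use three known ideas. A rule that
exposes a calibration error can be used to improve the forecaster's score, and
only boundedly many such improvements are possible; this underlies
multicalibration~\cite{HKRR18} and calibeating~\cite{FoH23}. A long message
can be hidden in a word by a few changes using Hamming codes, as in
steganography~\cite{Wes01}. Partial strategies can be handled by discarding
each of them when it diverges, as in constructions of stochastic sequences of
low complexity~\cite{Mer08}. The lower bounds distribute Oakes' construction
among all possible sets of corrections.

\section{Correcting the outcomes}\label{sec-upper}

Fix an effective list $\delta_1,\delta_2,\dots$ of all selection rules in
which each rule has an infinite recursive set of indices.

A computable function $\varphi$ from positive integers to positive integers is
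called {\it regular} if, from some $n_0\ge 4$ on, it is nondecreasing and
\begin{equation}\label{regular}
\log n\le\varphi(n)\le\frac{\sqrt n}{\log n},\qquad
\varphi(4n)\le3\varphi(n).
\end{equation}
Since $\log_43<0.8$, it follows that
\begin{equation}\label{growth}
\varphi(n)\le3(n/m)^{0.8}\varphi(m)\qquad(n_0\le m\le n).
\end{equation}
Let $\varphi^*(n)$ be the number of times $\varphi$ must be applied to $n$ to
obtain a number less than $n_0$. This function is nondecreasing, and
$\varphi^*(n)\le\log\log n+O(1)$. For $\varphi(n)=\lceil\log n\rceil$ we have
$\varphi^*(n)=\log^*n+O(1)$. For $\varphi(n)=\lfloor n^\gamma\rfloor$, with
rational $0<\gamma<1/2$, and for $\varphi(n)=\lfloor\sqrt n/\log n\rfloor$ we
have $\varphi^*(n)=\Theta(\log\log n)$. (In these examples the values at small
$n$ are irrelevant.)

We shall use an elementary fact about betting. Let $0<p<1$, $s\in\{0,1\}$ and
$|\theta|\le1/2$. Then $p'=p+\theta sp(1-p)$ lies in $(0,1)$. The ratio of the
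probabilities that $p'$ and $p$ give to an outcome $b$ is $1+\theta s(b-p)$,
and
\begin{equation}\label{bet}
\ln\bigl(1+\theta s(b-p)\bigr)\ge\theta s(b-p)-\theta^2s.
\end{equation}

Our main result is the following.

\begin{theorem}\label{upper}
For every regular $\varphi$ there are a forecasting system $f$ and a constant
$C$ with the following property. For every $\omega\in\Omega$ there is
$\alpha\in\Omega$ such that
$$
d_n(\omega,\alpha)\le C\varphi^*(n)\quad\mbox{for all }n,
$$
the system $f$ is defined on $\alpha$, and every selection rule $\delta$
defined on $\alpha$ satisfies
$$
\left|\frac1nS_n(f,\delta,\alpha)\right|\le\frac{C}{\varphi(n)}
\quad\mbox{for all sufficiently large }n.
$$
\end{theorem}
{\it Proof.} The forecaster will regard the observed past as one of many
versions, which differ in a few bits and are ordered by {\it rank}. On each
version it corrects the errors that the rules expose on the versions of lower
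rank. It never consults the rules about the current forecasts of its own
version. A rule may refute any particular version, but each refutation raises
the likelihood attained by all higher ranks, so some version survives. If a
rule diverges instead, we pass to the lowest version where this happens. That
rule is then undefined on $\alpha$, and a few more corrections tell the
forecaster to stop using it.

Below, $t_0\ge n_0$ is a sufficiently large constant. It and all implied
constants depend only on $\varphi$. Put
$$
\Delta(n)=\left\lceil\frac{n}{\varphi(n)\lceil\log\log n\rceil}\right\rceil .
$$
By~(\ref{regular}) and~(\ref{growth}), for $t_0\le m\le n$,
\begin{equation}\label{delta1}
\frac{\sqrt n\,\log n}{\lceil\log\log n\rceil}\le\Delta(n)\le n,\qquad
\Delta(2n)\le2\Delta(n),
\end{equation}
\begin{equation}\label{delta2}
\Delta(m)=O\bigl((m/n)^{0.1}\Delta(n)\bigr).
\end{equation}

{\bf Carriers.} Given $t\ge t_0$, put
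$$
a=\lceil(\log t)/4\rceil,\qquad w=24(2^a-1),\qquad N=2^{24a}.
$$
Then $t^6\le N=O(t^6)$, and $w\le48t^{1/4}\le\Delta(n)$ for all $n\ge t$.
Every word of length $2^a-1$ is within distance one of exactly one word of the
Hamming code. It is therefore specified by this codeword and by one of $2^a$
error patterns. Cut a word of length $w$ into $24$ such words. It is then
specified by its {\it base}, the $24$ codewords, and by its {\it value}, a
number in $\{1,\dots,N\}$ that encodes the $24$ error patterns. We call a word
read in this way a {\it carrier}. Every pair of a base and a value occurs, and
two carriers with the same base differ in at most $48$ places.

{\bf Segments.} After its first $t_0$ days, any binary sequence is cut into
consecutive {\it segments}. Consider a segment that starts after day $t$, and
let $w,N$ correspond to $t$.

The first $3w$ days are the {\it header}, which consists of three carriers.
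The value of the first encodes a set
$L\subseteq\{1,\dots,\lfloor\log t\rfloor\}$ of indices of rules (unused values
encode the empty set). The value $\pi$ of the second is the {\it password}.
The value $r$ of the third is the {\it rank}.

The header is followed by the {\it periods} $(T,2T]$, where $T$ runs through
the numbers $2^j(t+3w)$, $j\ge0$, such that $\varphi(T)\le t$.
By~(\ref{regular}) there is at least one period and there are at most $t$. The
last day $t^+$ of the last period satisfies
\begin{equation}\label{long}
t^+\ge2t,\qquad\varphi(t^+)>t.
\end{equation}
The {\it checkpoints} of a period $(T,2T]$ are those of the days
$T+\Delta(T),T+2\Delta(T),\dots$ that belong to it. Their number is at most
\begin{equation}\label{ratio}
T/\Delta(T)\le\varphi(T)\lceil\log\log T\rceil\le t^2 .
\end{equation}
The {\it window} of a checkpoint $c$ consists of the days $c-w+1,\dots,c$ and
is read as a carrier. Different windows are disjoint.

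The segment ends at the first checkpoint whose window has value $\pi$, and on
day $t^+$ if there is no such checkpoint. Thus the segment containing day $i$,
and the position of this day in it, can be computed from the first $i-1$
outcomes.

{\bf Construction of $f$.} On the first $t_0$ days and in all headers the
forecast is $1/2$. Suppose that the header of the current segment is complete.
For $q=1,\dots,N$, let $x_q$ be the sequence of the first $t+3w$ outcomes with
the third carrier of this header replaced by the carrier with the same base
and value $q$. The actual history is $x_r$. The same family $x_1,\dots,x_N$ is
obtained from each of its members.

Let $z=(z_i)$ be a sequence of outcomes for the days $t+3w<i\le t^+$, and let
$z_{<i}$ be its part before day $i$. We define forecasts $p_{q,i}$ and
selections $s_{k,q,i}$, $k\in L$, by recursion on $q$ and $i$. Passwords play
no role in this recursion.

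A rank $q$ is {\it active} on day $i$ if it has not been refuted on an earlier
day of the segment. In that case we make the {\it queries}
$$
s_{k,q,i}=\delta_k(x_qz_{<i}),\qquad k\in L.
$$
Otherwise we put $s_{k,q,i}=0$ and make no queries. An active rank $q$ is
{\it refuted} on a day $n$ of a period $(T,2T]$ if for some $k\in L$
\begin{equation}\label{refuted}
\Bigl|\sum_{T<i\le n}s_{k,q,i}(z_i-p_{q,i})\Bigr|>\Delta(T).
\end{equation}
In this period put $\theta=\Delta(T)/(2T)\le1/2$. For $k\in L$ and
$\sigma=\pm1$, the {\it expert} $(k,q,\sigma)$ issues the forecasts
$$
p_{q,i}+\sigma\theta s_{k,q,i}\,p_{q,i}(1-p_{q,i}).
$$
The {\it components} of rank $q$ are the constant forecast $1/2$ and all
experts $(k,q',\sigma)$ with $q'<q$. Define $p_{q,i}$ as the Bayesian mixture
of these components, with equal weights at the beginning of each period.
Explicitly, it is the weighted mean of their forecasts, where the weight of a
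component is the product of the probabilities that it gave to
$z_{T+1},\dots,z_{i-1}$. All these forecasts are rational numbers in $(0,1)$
and depend only on outcomes before day $i$.

As long as the segment continues, put $f(x_rz_{<i})=p_{r,i}$. This defines a
partial recursive function $f$.

A query may diverge. We call a rank $q$ {\it clear through day} $n$ if all
queries of the ranks $1,\dots,q$ on days $\le n$ converge; the rank $0$ is
always clear. The construction has the following property:
\begin{equation}\label{clear}
\mbox{if $q-1$ is clear through day $n$, then $p_{q,i}$ is defined for all
$i\le n$.}
\end{equation}
In this situation either $q$ is also clear through day $n$, or there is a
first day $i\le n$ on which $q$ is active and one of its queries diverges. In
the latter case we say that $q$ {\it stalls} on day $i$.

\begin{lemma}\label{survivor}
If the rank $N$ is clear through day $t^+$ on $z$, then some rank is never
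refuted.
\end{lemma}
{\it Proof.} Fix a period $(T,2T]$ and write $\Delta=\Delta(T)$. The
{\it likelihood} of a rank or an expert is the product of the probabilities
that it gives to $z_{T+1},\dots,z_{2T}$. The likelihood $F_q$ of rank $q$ is
the arithmetic mean of the likelihoods of its components. There are at most
$R=1+2N\log t$ components. Since $\ln R=O(\log t)$ and $T\ge t\ge t_0$, we
obtain from~(\ref{delta1})
$$
\ln R\le\frac{\Delta^2}{8T}\le\frac T8 .
$$
The constant component gives $F_q\ge2^{-T}/R\ge e^{-T}$. Also $F_q\le1$.

Suppose that $q$ is refuted in this period. Take $k$ from~(\ref{refuted}), and
let $\sigma$ be the sign of the sum. After the refutation the expert
$(k,q,\sigma)$ repeats the forecasts of rank $q$. Hence, by~(\ref{bet}), its
likelihood is at least
$$
F_q\exp(\theta\Delta-\theta^2T)=F_q\exp\frac{\Delta^2}{4T}.
$$
This expert is a component of every rank $q'>q$, so
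$$
F_{q'}\ge\frac{F_q}{R}\exp\frac{\Delta^2}{4T}\ge F_q\exp\frac{\Delta^2}{8T}
\qquad\mbox{for all }q'>q.
$$
If $\rho$ ranks are refuted in the period, it follows that
$(\rho-1)\Delta^2/(8T)\le T$. By~(\ref{ratio}), $\rho\le1+8t^4\le9t^4$. There
are at most $t$ periods, so at most $9t^5<N$ ranks are refuted in all. $\Box$

\begin{lemma}\label{segment}
Let $\omega\in\Omega$, let $x$ be a sequence of length $t$ after which a new
segment starts, and let $L\subseteq\{1,\dots,\lfloor\log t\rfloor\}$. Then $x$
has an extension $y$ by exactly one segment such that:
\begin{enumerate}
\item the new segment differs from $\omega$ on at most $192$ days, and $f$
issues a forecast on each of its days;
\item either $l(y)=t^+$, or some $\delta_k$ with $k\in L$ is undefined on an
initial fragment of $y$;
\item if $k\in L$ and $\delta_k$ is defined on all initial fragments of $y$,
then for $t<n\le l(y)$
$$
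\Bigl|\sum_{t<i\le n}\delta_k(y^{i-1})\bigl(y_i-f(y^{i-1})\bigr)\Bigr|
=O(\Delta(n)).
$$
\end{enumerate}
\end{lemma}
{\it Proof.} Put $z_i=\omega_i$ for $t+3w<i\le t^+$. There are at most
$t^3<N$ windows, so we can choose a password $\pi$ that is not the value of
any window of $z$. Take the bases of the three header carriers from $\omega$,
and let the first two values encode $L$ and $\pi$. This determines
$x_1,\dots,x_N$. Whichever rank we choose, the header differs from $\omega$ on
at most $144$ days.

{\it Case 1.} The rank $N$ is clear through day $t^+$. By Lemma~\ref{survivor}
some rank $r$ is never refuted. Put $y=x_rz$. By the choice of $\pi$ the
segment ends on day $t^+$, and assertions 1 and 2 hold.

{\it Case 2.} Otherwise, let $n_1$ be the first day through which $N$ is not
clear, and let $(T,2T]$ be its period. Let $c$ be the first checkpoint with
$c\ge n_1+w$. Give its window the value $\pi$, keeping the base, and denote
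the resulting sequence by $z'$. This takes at most $48$ changes, all after day
$n_1$. If there is no such checkpoint, put $c=t^+$ and $z'=z$.

We claim that
\begin{equation}\label{tail}
c-n_1\le4\Delta(T).
\end{equation}
If the period contains a checkpoint $\ge n_1+w$, then
$c-n_1\le w+\Delta(T)\le2\Delta(T)$. If it does not, then
$n_1>2T-2\Delta(T)$, and $c$ is either $2T$ or the first checkpoint
$2T+\Delta(2T)$ of the next period. Now~(\ref{tail}) follows
from~(\ref{delta1}).

Run the recursion on $z'$. Since $z'$ agrees with $z$ through day $n_1$, the
rank $N$ is still clear through day $n_1-1$ and not clear through day $n_1$.
Let $r$ be the least rank that is not clear through day $c$ on $z'$.
By~(\ref{clear}), all forecasts $p_{r,i}$ with $i\le c$ are defined. The rank
$r$ stalls on some day $n_2$ with $n_1\le n_2\le c$. It is active on that day,
so it is not refuted before day $n_1$.

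Let $y$ consist of the first $c$ bits of $x_rz'$. No earlier window has value
$\pi$, so the segment ends exactly on day $c$, and assertion 1 holds. Since
$r$ stalls, $\delta_k(y^{n_2-1})$ is undefined for some $k\in L$. This is
assertion 2.

It remains to prove assertion 3. The header contributes at most
$3w\le3\Delta(n)$ to the sum. As long as $r$ is not refuted, a period
$(T,2T]$, or an initial part of it, contributes at most $\Delta(T)$ in
absolute value. The numbers $T<n$ form a geometric progression, so
by~(\ref{delta2}) these contributions add up to $O(\Delta(n))$. This covers
all days in Case 1 and all days before $n_1$ in Case 2. If $n\ge n_1$, the
remaining days contribute $O(\Delta(n))$ by~(\ref{tail}) and~(\ref{delta2}).
$\Box$

{\bf Construction of $\alpha$.} Start with $\omega^{t_0}$ and $L=\emptyset$,
and apply Lemma~\ref{segment} repeatedly. Call a segment {\it long} if it ends
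on day $t^+$, and {\it short} otherwise. After the $j$th long segment, add the
index $j$ to $L$. After a short segment, remove from $L$ an index provided by
assertion 2. By~(\ref{long}), $t\ge2^j$ after $j$ long segments, so the
condition on $L$ always holds. Let $\alpha$ be the resulting infinite
sequence. The system $f$ is defined on it.

Each short segment removes an index added after an earlier long segment. Hence
the short segments never outnumber the long ones, and there are infinitely
many long segments. Suppose that long segments start after the days
$t_1<\dots<t_j<n$. By~(\ref{long}), $\varphi(t_{i+1})>t_i\ge n_0$, so
$j\le\varphi^*(n)$. Thus at most $2\varphi^*(n)$ segments meet the first $n$
days, and
$$
d_n(\omega,\alpha)\le384\,\varphi^*(n).
$$

Let $\delta_k$ be defined on $\alpha$. The index $k$ enters $L$ after some day
$m_k$ and is never removed. Adding the bounds of assertion 3 over the later
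segments and using~(\ref{delta2}), we obtain
$$
|S_n(f,\delta_k,\alpha)|\le m_k+O\bigl(\varphi^*(n)\Delta(n)\bigr)
=m_k+O\bigl(n/\varphi(n)\bigr).
$$
The implied constant does not depend on $k$ or $\omega$, and
$n/\varphi(n)\to\infty$. Theorem~\ref{upper} is proved. $\Box$

\section{Counting the necessary corrections}\label{sec-lower}

The next theorem shows that the number of corrections in Theorem~\ref{upper}
has the right order. Moreover, $\log^*n$ cannot be lowered even if no rate of
convergence is required.

\begin{theorem}\label{lower}
{\rm(a)} There is a sequence $\omega$ such that every learnable $\alpha$
satisfies
$$
d_n(\omega,\alpha)\ge\log^*n-O(1).
$$
{\rm(b)} For every regular $\varphi$ there is a sequence $\omega$ such that
every $\alpha$ learnable at rate $1/\varphi(n)$ satisfies
$$
d_n(\omega,\alpha)\ge\tfrac14\varphi^*(n)-O(1).
$$
The additive constants may depend on $\alpha$.
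\end{theorem}
{\it Proof.} A {\it task} is a pair $(E,k)$, where $E$ is a finite set of days
and $k\ge1$. Let $P(E)$ be the product of the elements of $E$, with
$P(\emptyset)=1$. The number of tasks with $kP(E)\le X$ is at most
$$
X^2\sum_{E,k}\bigl(kP(E)\bigr)^{-2}
=X^2\sum_{k\ge1}k^{-2}\prod_{a\ge1}(1+a^{-2})\le7X^2 .
$$
List the tasks in nondecreasing order of $kP(E)$, and let $\tau(E,k)$ be the
position of $(E,k)$. All tasks $(\emptyset,k')$ with $k'<kP(E)$ come earlier.
Therefore
\begin{equation}\label{tau}
P(E)\le\tau(E,k)\le7k^2P(E)^2 .
\end{equation}

We shall assign tasks to disjoint intervals of days, so that an interval
assigned to $(E,k)$ lies after all days of $E$. Such an assignment defines
$\omega$ recursively. If day $i$ is assigned to $(E,k)$, invert the bits of
$\omega^{i-1}$ at the positions in $E$, apply $\delta_k$, and let $\omega_i$
be the result. If the result is undefined or the day is not assigned, put
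$\omega_i=0$.

Suppose that $f$ learns $\alpha$. Let $\delta(x)=1$ if $f(x)<1/2$ and
$\delta(x)=0$ if $f(x)\ge1/2$. Put
$$
D_n=S_n(f,\delta,\alpha)-S_n(f,1-\delta,\alpha).
$$
An interval $J$ assigned to $(E,k)$ is a {\it hit} if $\delta_k=\delta$ and,
up to the end of $J$, the sequences $\alpha$ and $\omega$ differ exactly on
$E$. On a hit we have $\alpha_i=\omega_i=\delta(\alpha^{i-1})$. Hence $D_n$
grows by at least $1/2$ on each day of a hit.

(a) Assign the interval $(2^\tau,2^{\tau+1}]$ to the task in position $\tau$.
Since $D_n=o(n)$, there are only finitely many hits. The rule $\delta$ has
infinitely many indices, so $\alpha$ and $\omega$ differ on infinitely many
days $a_1<a_2<\cdots$. Put $E_j=\{a_1,\dots,a_j\}$ and $P_j=P(E_j)$, and fix
an index $k$ of $\delta$.

For large $j$ the interval assigned to $(E_j,k)$ is not a hit, which means
that $a_{j+1}\le2^{\tau(E_j,k)+1}$. By~(\ref{tau}), for large $j$,
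$$
P_{j+1}\le2^{P_j^3},\qquad\mbox{and so}\qquad P_{j+1}^4\le2^{P_j^4}.
$$
Thus $\log^*a_j\le\log^*(P_j^4)\le j+O(1)$. Since $n<a_j$ for
$j=d_n(\omega,\alpha)+1$, part (a) follows.

(b) For every sufficiently large power of two $T$, put
$m=\lfloor\sqrt{\varphi(T)}\rfloor$. Choose $m$ disjoint intervals of length
$\lfloor T/m\rfloor$ in $(T,2T]$ and assign them to the first $m$ tasks. For
$T\le n\le2T$ we have $D_n=O(T/\varphi(T))=o(T/m)$. So again there are only
finitely many hits, and the set of differences is infinite. Define
$a_j,E_j,P_j$ and $k$ as before.

For large $j$, let $T$ be the power of two with $a_{j+1}/4\le T<a_{j+1}/2$. If
$(E_j,k)$ were assigned an interval in $(T,2T]$, this interval would be a hit.
Hence $\varphi(T)<\tau(E_j,k)^2$. By~(\ref{regular}), (\ref{growth})
and~(\ref{tau}), for large $j$,
$$
\varphi(P_{j+1})\le3P_j\,\varphi(a_{j+1})\le9P_j\,\varphi(T)\le P_j^8 .
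$$
Since $\varphi(n)\le\sqrt n$ for $n\ge n_0$, this gives
$\varphi^*(P_{j+1})\le\varphi^*(P_j)+4$. Thus $\varphi^*(a_j)\le4j+O(1)$, and
part (b) follows. $\Box$

The weakly computable randomized forecasters of~\cite{Vyu08} obey the same
bounds, if calibration errors are measured by their expected absolute values.
Indeed, let $\tilde p_i$ be the random forecast. Let $\delta$ select the days
on which an approximation of $\Pr\{\tilde p_i<1/2\}$ to within $1/6$ is at
least $1/2$. In the two sums defining $D_n$, use the checking rules
$\delta I_0(\tilde p_i)$ and $(1-\delta)I_1(\tilde p_i)$, where $I_0$ and
$I_1$ are the characteristic functions of $[0,1/2)$ and $[1/2,1]$. The
expectation of $D_n$ then grows by at least $1/6$ on each day of a hit, and
the rest of the proof is unchanged.

We now show that the system in Theorem~\ref{upper} cannot be everywhere
defined. In particular, it cannot be given by the conditional probabilities of
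a computable measure that is positive on all finite sequences.

\begin{theorem}\label{total}
There is a comeager set $U\subseteq\Omega$ with the following property. If
$\omega\in U$ and $\alpha$ is learned by an everywhere defined forecasting
system, then
$$
\limsup_{n\to\infty}\frac{d_n(\omega,\alpha)}{n}\ge\frac1{50}.
$$
For every $\epsilon>0$, some probabilistic algorithm outputs an element of $U$
with probability at least $1-\epsilon$.
\end{theorem}
{\it Proof.} The $j$th {\it block} is the interval $(j!,(j+1)!]$, of length
$m=j\cdot j!$. Let $U$ be the set of sequences that agree with each computable
sequence on infinitely many blocks. It is a countable intersection of dense
effectively open sets. So it is comeager and contains all 1-generic sequences.
By Kurtz's theorem~\cite{Kur81} (see~\cite{HoP22}), a probabilistic algorithm
can output a 1-generic sequence with probability at least $1-\epsilon$.

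Let $f$ be everywhere defined. Take words $x$ of length $j!$ and $u,v$ of
length $m$, where $v$ has at most $m/50$ ones. Put
$p_i=f(x(u\oplus v)^{i-1})$, where $\oplus$ is bitwise addition. Call $i$
{\it unexpected} if $u_i=1$ and $p_i<1/2$, or if $u_i=0$ and $p_i\ge1/2$.

For fixed $x,v$ and uniformly random $u$, the number of unexpected positions
is binomial with parameters $m$ and $1/2$. By Hoeffding's inequality it is
less than $m/4$ with probability at most $e^{-m/8}$. By the entropy bound for
Hamming balls there are at most $2^{m/j}e^{m/10}$ pairs $(x,v)$. Hence for
large $j$ some $u$ has at least $m/4$ unexpected positions for all these
pairs. Since $f$ is everywhere defined, such a word can be found by search.
Let $\gamma$ be a computable sequence with these words in all sufficiently
late blocks.

Suppose that $\omega\in U$ and $\limsup d_n(\omega,\alpha)/n<1/50$. On
infinitely many blocks $\alpha$ differs from $\gamma$ in at most $m/50$
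places. Let $\delta^+$ select the days with $\gamma_i=1$ and forecast $<1/2$,
and let $\delta^-$ select the days with $\gamma_i=0$ and forecast $\ge1/2$. A
selected day adds at least $1/2$ to
$S_n(f,\delta^+,\alpha)-S_n(f,\delta^-,\alpha)$ if $\alpha_i=\gamma_i$, and at
least $-1/2$ otherwise. So on infinitely many blocks this difference grows by
at least $m/8-m/50$. Therefore $f$ does not learn $\alpha$. $\Box$

\section{Adding side information}\label{sec-messages}

In Dawid's theory~\cite{Daw85}, empirical probabilities are relative to an
information base, which is available to the forecaster and to the selection
rules alike. We now leave the outcomes intact and enlarge this base.

Before the outcome $\omega_i$, an integer $\beta_i$ with $0\le\beta_i\le i^5$
is announced. If $\beta_i\ne0$, we say that a {\it message} is sent on day $i$;
it has $O(\log i)$ bits. Let $M_n(\beta)$ be the number of messages in the
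first $n$ days. In this section forecasting systems and selection rules are
partial recursive functions of the {\it history}
$$
h_i=(\beta_1,\omega_1,\dots,\beta_{i-1},\omega_{i-1},\beta_i).
$$
They are {\it defined on} $(\omega,\beta)$ if they are defined on all $h_i$.
We write $f(1|h)=f(h)$ and $f(0|h)=1-f(h)$. A second forecasting system $g$ can
be viewed as a gambler, whose capital is multiplied on day $i$ by
$g(\omega_i|h_i)/f(\omega_i|h_i)$.

\begin{theorem}\label{messages}
{\rm(a)} There is a forecasting system $f$, with values in $(0,1)$, such that
for every $\omega$ there is a sequence $\beta$ with
$M_n(\beta)\le2\log\log n+O(1)$ for which $f$ is defined on $(\omega,\beta)$
and
\begin{equation}\label{capital}
\sup_n\prod_{i=1}^n\frac{g(\omega_i|h_i)}{f(\omega_i|h_i)}<\infty
\end{equation}
for every forecasting system $g$ defined on $(\omega,\beta)$. In particular,
$f$ satisfies Dawid's criterion on $(\omega,\beta)$.

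{\rm(b)} There is a sequence $\omega$ such that, if some forecasting system is
defined and satisfies Dawid's criterion on $(\omega,\beta)$, then
$M_n(\beta)\ge\frac14\log\log n-O(1)$.
\end{theorem}
{\it Proof.} (a) Let $g_1,g_2,\dots$ be an effective list of all forecasting
systems. On day $1$ the forecast is $1/2$. The first message is sent on day
$2$. A message on day $t$ starts a segment, which lasts until the next message
and at most through day $t^2-1$. It encodes a set
$L\subseteq\{1,\dots,\lfloor\log t\rfloor\}$ and a rank $r\in\{1,\dots,t^4\}$.
There are at most $t^5$ such pairs.

{\bf Construction of $f$.} For $k\in L$, let $K_k$ be the capital of $g_k$
before day $t$, taken to be $1$ when $k$ first appears in a message. It is
computed from the values of $g_k$ and $f$ on earlier days. Put
$$
W=1+\sum_{k\in L}2^{-k}K_k,\qquad B=(1+t^{-2})W.
$$
For words $v$ of outcomes within the segment, we define forecasts $F_q(b|v)$
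by recursion on $q$, starting with $F_1(b|v)=1/2$. The system $f$ uses $F_r$,
where $r$ is the rank in the message.

To pass from $F_q$ to $F_{q+1}$, consider the histories in which the message
on day $t$ is $(L,q)$ and no further message is sent. Let $K_{k,q}(v)$ be the
capital of $g_k$ after the outcomes $v$ in such a history, the forecasts being
$F_q$. Put
$$
C(v)=1+\sum_k2^{-k}K_{k,q}(v),
$$
where the sum is over those $k\in L$ for which this capital is defined. At the
empty word $C$ equals $W$. Also
\begin{equation}\label{super}
F_q(0|v)C(v0)+F_q(1|v)C(v1)\le C(v),
\end{equation}
with equality if all the gamblers converge on the day following $v$.

If $q$ has been refuted at $v$ or at a prefix of $v$, put
$F_{q+1}(\cdot|v)=F_q(\cdot|v)$. Otherwise, wait until all $g_k$, $k\in L$,
have converged on the preceding days of the segment, so that $C(v)$ is known.
Then run them in parallel on the current day. The gamblers that have answered
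give lower bounds for $C(v0)$ and $C(v1)$, and these bounds eventually become
exact. Stop as soon as one of the following cases occurs.

{\it Case 1.} For some $b$, the lower bound for $C(vb)$ is at least $B$.
Declare $q$ {\it refuted at} $vb$. Let $D(b)$ be this lower bound, and define
$D(1-b)$ by the equation $F_q(0|v)D(0)+F_q(1|v)D(1)=C(v)$.

{\it Case 2.} All the gamblers have answered and Case 1 does not hold. Put
$D(b)=C(vb)$ for $b=0,1$.

In both cases put
\begin{equation}\label{next}
F_{q+1}(b|v)=F_q(b|v)D(b)/C(v).
\end{equation}

Suppose that $C(v)<B$, that the computation at $v$ stops, and that $q$ is not
refuted at $vb$. Then
\begin{equation}\label{invariant}
1\le C(vb)\le D(b)<B.
\end{equation}
In Case 2 this is immediate. In Case 1 the middle inequality follows
from~(\ref{super}) and $D(1-b)\le C(v(1-b))$. The last one holds because
$C(v)<B$ is a weighted mean of $D(b)$ and $D(1-b)\ge B$. By induction,
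(\ref{invariant}) holds along any word until $q$ is refuted or the computation
fails to stop. In particular, (\ref{next}) defines positive rational
probabilities. If the parallel run at $v$ never stops, then Case 1 never
occurs, so both $C(v0)$ and $C(v1)$ are less than $B$.

{\bf Construction of $\beta$.} Start with $t=2$ and $L=\emptyset$. Let
$z=\omega_t\dots\omega_{t^2-1}$, and let $F_q(z)$ be the product of the
probabilities that $F_q$ gives to the bits of $z$. Suppose that $F_q$ is
defined along $z$ and $q$ is refuted at a prefix of $z$. Then $F_{q+1}$ is
defined along $z$. Multiplying the equations~(\ref{next}) and
using~(\ref{invariant}), we obtain
$$
F_{q+1}(z)/F_q(z)\ge B/W=1+t^{-2}.
$$
Since $F_1(z)>2^{-t^2}$ and $(1+t^{-2})^{t^4}\ge2^{t^2}$, the ranks
$1,\dots,t^4$ cannot all be refuted along $z$. Let $r$ be the least rank that
is not refuted, and send the message $(L,r)$. The forecasts $F_r$ are defined
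along all of $z$.

If some $g_k$ with $k\in L$ diverges on a day $\le t^2-1$, end the segment
with the first such day, and remove from $L$ all indices that diverge on it.
Otherwise end the segment with day $t^2-1$, and add to $L$ the least index not
added before. A segment of the second kind squares $t$. So the condition on $L$
is preserved, and at most $\log\log n+1$ such segments start by day $n$.
Segments of the first kind never outnumber them. This proves the bound on
$M_n(\beta)$ and shows that every index is eventually added. The gamblers that
remain in $L$ have converged on all days since they were added, so $f$ can
compute their capitals. Hence $f$ is defined on $(\omega,\beta)$.

For the chosen rank we have $C<B$ after every day of the segment. This follows
from~(\ref{invariant}) and, for a last day on which the parallel run does not
stop, from the remark after it. Thus in one segment $W$ is multiplied by at
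most $1+t^{-2}$, and it grows by a further $2^{-k}$ when the index $k$ is
added. So $W$ and $C$ never exceed $2\prod_{t\ge2}(1+t^{-2})<4$. If $g_k$ is
defined on $(\omega,\beta)$, then $k$ is never removed, and its capital stays
below $2^{k+2}$. This proves~(\ref{capital}).

Finally, let a rule $\delta$ be defined on $(\omega,\beta)$ and select $\nu_n$
of the first $n$ days. Apply~(\ref{capital}) to
$g=f\pm\theta\delta f(1-f)$, where $0<\theta\le1/2$ is rational.
By~(\ref{bet}), $|S_n|\le\theta\nu_n+O(1)$. Since $\theta$ is arbitrary,
$S_n/\nu_n\to0$ whenever $\nu_n\to\infty$.

(b) We modify the proof of Theorem~\ref{lower}. In a task $(E,k)$, let $E$ now
be a finite record of messages, with their days and contents, and let $P(E)$
be the product of these days. The list $\delta_1,\delta_2,\dots$ now consists
of the rules on histories. There are $a^5$ possible messages on day $a$, so
the number of tasks with $kP(E)\le X$ is at most
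$$
X^7\sum_{k\ge1}k^{-7}\prod_{a\ge1}(1+a^{-2})\le4X^7 .
$$
Ordering the tasks by $kP(E)$ gives a computable numbering with
$P(E)\le\tau(E,k)\le4k^7P(E)^7$. For $i=\tau(E,k)$, let $\omega_i$ be the
value of $\delta_k$ on the history with outcomes $\omega^{i-1}$ and messages
$E$, or $0$ if this value is undefined.

Suppose that $f$ satisfies Dawid's criterion on $(\omega,\beta)$. Let $A$ be
an infinite recursive set of indices of the rule that selects the days with
forecast $<1/2$. Call day $i$ a hit if $i=\tau(E,k)$, where $k\in A$ and $E$
is the record of the messages sent through day $i$. Hits can be recognized
from $h_i$. On a hit with forecast $<1/2$ the outcome is $1$, and on a hit
with forecast $\ge1/2$ it is $0$. Applying the criterion to these two kinds of
hits, we see that there are only finitely many hits.

Since $A$ is infinite, there are infinitely many messages, sent on days
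$a_1<a_2<\cdots$. Let $E_j$ be the record of the first $j$ of them, put
$P_j=P(E_j)$, and fix $k\in A$. For large $j$ the day $\tau(E_j,k)$ is not a
hit, so $a_{j+1}\le4k^7P_j^7$ and $P_{j+1}\le P_j^9$. Hence
$\log\log a_j\le4j+O(1)$, and part (b) follows. $\Box$

We do not know whether $O(\log\log n)$ corrections, without any messages,
suffice for Dawid's criterion. The best constant in front of $\log^*n$ also
remains open.

\end{document}
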